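# A sharp equal coding law for two-dimensional stimuli, with bounds in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar stimulus, the efficient coding theory of ON and OFF populations has a closed-form solution: the population carries $\log(1+\sum_i a_i)$ nats, where $\log(1+a_i)$ is the capacity of neuron $i$. Here we derive a counterpart for neurons that read a $d$-dimensional signal through linear receptive fields. We treat graded Poisson neurons and binary neurons with any spiking noise. We assume independent noise, no spontaneous firing, a signal that silences all neurons, and dynamic ranges in general position. Let $Z$ be the sum of $\prod_{i\in A}a_i$ over all sets $A$ of neurons with linearly independent receptive fields.

For $d=2$ we prove that the information is at most $\log Z$, for every population size, stimulus distribution and maximal firing rate. Large populations of finitely many cell types approach this bound when the activation functions and the map from stimulus to signal are optimized. Their limiting optimum therefore depends neither on the ON-OFF composition nor on the angles between nonparallel receptive fields, and mixed selectivity is asymptotically worth one bit. For $d\ge3$ we determine the corresponding optimum to within $d$ nats, with an error that vanishes for Poisson neurons at high firing rates.

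## I. Introduction

Sensory populations usually represent several variables at once, and their neurons differ both in threshold and in the combination of variables that they respond to. A theory of efficient coding should say how much information such a population can carry, and which of these differences matter.

For one variable there is an exact answer. Gjorgjieva, Meister and Sompolinsky [1] found that all ON-OFF mixtures of binary Poisson neurons have the same maximal information, which they called the Equal Coding Theorem. Shao, Meister and Gjorgjieva [2] extended it to graded activation functions, other noise and unequal maximal rates. With zero spontaneous firing, disjoint dynamic ranges and OFF ranges below ON ranges, their result reads

$$I^{\max}=\log\Big(1+\sum_i a_i\Big),\qquad a_i=e^{C_i}-1, \tag{1}$$

where $C_i$ is the capacity of neuron $i$ alone. They identify the scalar stimulus as a limitation of the theory.

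For several variables, earlier work has used numerical optimization [3] or Fisher information [4, 5]. For noiseless binary neurons, the capacity is the logarithm of the number of regions cut out by the threshold hyperplanes [6], and this number is classical [7, 8]. The derivation of Eq. 1 does not carry over to finite noise in several dimensions. It relies on the fact that a spike from one neuron reveals the rates of all neurons with less extreme thresholds. This fails once threshold lines cross.

Here we show that Eq. 1 and the noiseless count are special cases of one expression,

$$Z(a)=\sum_{A\ \text{independent}}\ \prod_{i\in A}a_i . \tag{2}$$

The sum runs over the sets of neurons whose receptive fields are linearly independent, including the empty set. Under the analogues of the assumptions of Ref. [2], listed in Section II, we prove that $\log Z(a)$ bounds the information in two dimensions (Theorem 1). We then show that this bound is sharp when the input to the population is optimized (Theorems 2 and 3). In higher dimensions we prove that the information exceeds $\log Z(a)$ by at most one nat per dimension (Theorem 4).

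## II. Theoretical framework

A stimulus $s$ is drawn from a distribution without atoms and converted into a signal $z=\varphi(s)\in\mathbb R^d$ that all $N$ neurons share. Neuron $i$ has a receptive field $w_i\ne0$ and a nondecreasing activation function $g_i$. Its expected spike count in the coding window is $x_i(z)=g_i(w_i\cdot z)\in[0,R_i]$, with $R_i>0$. Replacing $w_i$ by $-w_i$ exchanges ON and OFF. We make four assumptions.

- **(i)** Given $z$, the counts $n_i$ are independent, with laws $L_i(n_i,x_i)$ of mean $x_i$. Each neuron is either *graded Poisson*, with any $x_i\in[0,R_i]$ allowed, or *binary*, with $x_i\in\{0,R_i\}$ and arbitrary $L_i$.
- **(ii)** Neuron $i$ is silent ($x_i=0$) for $w_i\cdot z<\alpha_i$ and saturated ($x_i=R_i$) for $w_i\cdot z>\beta_i$, where $\alpha_i\le\beta_i$. Its dynamic range is the slab $D_i=\{z:\alpha_i\le w_i\cdot z\le\beta_i\}$.
- **(iii)** Neurons whose dynamic ranges have a common point have linearly independent receptive fields.
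- **(iv)** Some signal, taken as the origin, lies on the silent side of every dynamic range. That is, all $\alpha_i>0$.

For $d=1$, assumption (iii) says that dynamic ranges are disjoint, and (iv) says that OFF ranges lie below ON ranges. For a population of binary neurons, (iii) costs nothing. One can keep a single signal for each rate pattern and move the thresholds slightly to generic values without changing any response.

We write $W_z(\vec n)=\prod_iL_i(n_i,x_i(z))$ and $I=I(s;\vec n)=I(z;\vec n)$, measured in nats. For given receptive fields and noise, $I^{\max}$ is the supremum of $I$ over $\varphi$ and over the activation functions that satisfy the assumptions.

Our upper bounds hold for every $\varphi$, including the usual linear-nonlinear model $z=s$. Our constructions use $\varphi$ to give $z$ a prescribed finitely supported distribution. This plays the role of placing thresholds at stimulus quantiles in Ref. [2].

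## III. Results

### A. Properties of the optimal single neuron

We first drop the index $i$. The optimal Poisson neuron uses finitely many levels, including $0$ and $R$ [9–11]. Let $u(x)$ be $e^C$ times the optimal probability of level $x$, and put $q(n)=\sum_xu(x)L(n,x)$. The standard conditions for capacity are

$$\sum_nL(n,x)\log\frac{q(n)}{L(n,x)}\ge0 \tag{3}$$

for all allowed $x$, with equality when $u(x)>0$. Equality at $x=0$ gives $q(0)=1$ [2, 12]. Hence

$$\sum_{n\ge1}q(n)=a,\qquad \varepsilon:=1-u(0)=\sum_{x>0}u(x)L(0,x).$$

The same relations hold for a binary neuron. With $\kappa=L(0,R)$, it has $u(R)=\kappa^{\kappa/(1-\kappa)}$, $\varepsilon=\kappa^{1/(1-\kappa)}$ and $a=(1-\kappa)u(R)$.

The next lemma ensures that the probabilities in our constructions are nonnegative.

**Lemma 1.** For both kinds of neuron, $\varepsilon\le1/e\le u(R)$.

*Proof.* For binary neurons this follows from $\log\kappa\le\kappa-1$ and $-\kappa\log\kappa\le1-\kappa$. It remains to treat a Poisson neuron with at least three levels.

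Let $x_1$ be its smallest positive level. Then $q(n)/L(n,x_1)$ equals $e^{x_1}$ at $n=0$ and is at least $\varepsilon e^{x_1}$ for $n\ge1$. Equality in Eq. 3 gives $\log\varepsilon\le-x_1/(1-e^{-x_1})\le-1$.

Next, let $x'>0$ be the second largest level. Let $\tilde q=v'L(\cdot,x')+vL(\cdot,R)$ be the analogue of $q$ for the channel with the two inputs $x'$ and $R$. The optimal distribution of a binary-input channel of positive capacity gives each input probability at least $1/e$ [13], so $v\ge1/e$. By Eq. 3, the bounded function $h=\log(q/\tilde q)$ has mean zero under both $L(\cdot,x')$ and $L(\cdot,R)$.

Suppose that $u(R)<v$. The ratio $\rho(n)=L(n,R)/L(n,x')$ is strictly increasing, so

$$\frac{q(n)-\tilde q(n)}{L(n,x')}=\sum_{x\le x'}u(x)\frac{L(n,x)}{L(n,x')}-v'-\big(v-u(R)\big)\rho(n)$$

is strictly decreasing. Thus $h\ge0$ up to some $n_0$ and $h<0$ beyond it. It follows that $\mathbb E_Rh=\mathbb E_{x'}[h\,(\rho-\rho(n_0))]<0$, a contradiction. ∎

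### B. Geometric means of the posterior bound the information

For the upper bound in two dimensions we may cap all counts at a finite value, because the information converges as the cap grows. By Carathéodory's theorem, a finitely supported distribution of $z$ then reproduces both the output law and the noise entropy. In this subsection and the next, all variables therefore take finitely many values.

For a function $f$ of the counts with values in $[0,1]$, define two operations on the variable $n_i$:

$$G_i^xf=\exp\sum_{n_i}L_i(n_i,x)\log f,\qquad T_if=\sum_{n_i\ge1}q_i(n_i)f .$$

Thus $T_i1=a_i$. Equation 3 and Jensen's inequality give, at every allowed level $x$,

$$G_i^xf\le f|_{n_i=0}+T_if. \tag{4}$$

Geometric means over different neurons commute. They are also monotone and superadditive: $G(f+f')\ge Gf+Gf'$.

Let $\pi_z(\vec n)$ be the posterior probability of $z$, set to zero for impossible $\vec n$. Let $G_z$ be the geometric mean under $W_z$. Then $I=\sum_zp(z)\log[G_z\pi_z/p(z)]$, so Jensen's inequality gives

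$$e^I\le\sum_zG_z\pi_z,\qquad\text{where }\sum_z\pi_z\le1. \tag{5}$$

This is the expression behind the Arimoto–Blahut algorithm [14].

For a set $P$ of neurons, let $G_P$ be the geometric mean over their counts at saturation. We also need the complementary mean

$$G_P^*f=1-G_P(1-f).$$

The arithmetic mean lies between the two, so $G_Pf\le G_P^*f$. For disjoint sets, $G_P^*G_{P'}^*=G_{P\cup P'}^*$.

**Lemma 2.** Let $P$ and $M$ be disjoint sets of neurons. For $V,\pi\ge0$ with $V+\pi\le1$, and for $0\le f\le1$,

$$G_P^*G_M(V+\pi)\ge G_P^*G_MV+G_PG_M\pi, \tag{6}$$

$$G_P^*G_Mf\le G_MG_P^*f. \tag{7}$$

*Proof.* Put $v=G_MV$ and $v'=G_M(V+\pi)$. Superadditivity gives $v'-v\ge G_M\pi$ and $G_P(1-v)\ge G_P(1-v')+G_P(v'-v)$. This proves Eq. 6.

For Eq. 7, we may assume $0<f<1$ by continuity. By Jensen's inequality, it suffices to show that $\xi\mapsto\log G_P^*(e^\xi)$ is convex. We use the classical second-derivative test for means [15]. Along a line $f=e^{\xi+th}$, write $\Lambda=-\mathbb E\log(1-f)$ and $m=G_P^*f=1-e^{-\Lambda}$. Then

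$$\Lambda'=\mathbb E\frac{hf}{1-f},\qquad \Lambda''=\mathbb E\frac{h^2f}{(1-f)^2},\qquad (\log m)''=\frac{1-m}{m^2}\big(m\Lambda''-\Lambda'^2\big).$$

The Cauchy–Schwarz inequality gives $\Lambda'^2\le(\mathbb Ef)\Lambda''\le m\Lambda''$. ∎

### C. In two dimensions the information never exceeds $\log Z$

**Theorem 1.** Let $d=2$ and assume (i)–(iv). For every distribution of the signal,

$$I\le\log Z(a)=\log\Big(1+\sum_ia_i+\sum_{i<j:\ w_i\nparallel w_j}a_ia_j\Big). \tag{8}$$

Here opposite vectors count as parallel.

The proof moves each term of Eq. 5 toward the origin, leaving a contribution on every threshold line that it crosses. It then sweeps along each line, leaving a contribution at every crossing of two lines. Finally, it shows that the two contributions at each crossing add up to at most $a_ia_j$.

*Proof.* **Step 1: from the plane to the threshold lines.** Let $\ell_i=\{z:w_i\cdot z=\alpha_i\}$. We say that $z$ *reaches* $i$ if $w_i\cdot z\ge\alpha_i$. In that case the segment from $0$ to $z$ meets $\ell_i$ at

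$$z^i=t_i(z)\,z,\qquad t_i(z)=\frac{\alpha_i}{w_i\cdot z}\in(0,1].$$

Lowering the $\alpha_i$ slightly, without changing the $g_i$, preserves (ii) and (iv). It also preserves (iii), because an infeasible finite system of weak linear inequalities stays infeasible under small changes of its constants. We may therefore assume that the numbers $t_i(z)$ are distinct for each $z$ in the support.

Apply Eq. 4 to the neurons reached by $z$, in decreasing order of $t_i(z)$. Each application silences one neuron, and we obtain

$$G_z\pi_z\le\pi_z(\vec0)+\sum_{i:\ z\text{ reaches }i}T_i\,G_{z,i}\,\pi_z .$$

Here $G_{z,i}$ is a geometric mean over the neurons $j\ne i$. It uses level $x_j(z)$ if $w_j\cdot z^i\ge\alpha_j$, and level $0$ otherwise. In particular, it uses the true level of neuron $j$ at the point $z^i$ whenever $z^i\notin D_j$. Summing over $z$ gives

$$e^I\le1+\sum_iT_iS_i,\qquad S_i=\sum_{z\text{ reaching }i}G_{z,i}\,\pi_z . \tag{9}$$

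**Step 2: along one line.** Fix $i$ and the count $n_i$. Traverse $\ell_i$ in the direction obtained by rotating $w_i$ counterclockwise through a right angle. Call neuron $j$ *rising* if $\det(w_i,w_j)>0$ and *falling* if $\det(w_i,w_j)<0$. The input $w_j\cdot z$ increases along the line in the first case and decreases in the second.

By (iii), the dynamic ranges of these neurons meet $\ell_i$ in pairwise disjoint compact segments, possibly single points. The other neurons parallel to $i$ are silent or saturated on all of $\ell_i$.

At a position outside the segments, let $P$ be the set of saturated rising neurons. Let $M$ be the set of all other saturated neurons $j\ne i$. Let $V$ be the sum of $\pi_z$ over those $z$ whose point $z^i$ has been passed. Define

$$\Psi=G_P^*G_MV\in[0,1],$$

with the counts of silent neurons set to zero. When we pass a point $z^i$ outside the segments, Eq. 6 shows that $\Psi$ increases by at least $G_{z,i}\pi_z$.

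Now cross the segment of neuron $j$, and let $P$ and $M$ refer to the neurons other than $i$ and $j$. Let $V$ and $V'$ be the sums before and after the crossing. Define the following functions of $n_j$, the last one for each $z$ with $z^i$ in the segment:

$$F=G_P^*G_MV,\qquad F'=G_P^*G_MV',\qquad f_z=G_PG_M\pi_z .$$

Equation 6 gives $F+\sum_zf_z\le F'$. The segment contributes $B=\sum_zG_j^{x_j(z)}f_z$ to $S_i$.

If $j$ is rising, then $\Psi_{\rm before}=F(0)$ and $\Psi_{\rm after}=1-G_j^{R_j}(1-F')$. Applying Eq. 4 to $1-F'$ and to each $f_z$ gives

$$G_j^{R_j}(1-F')+B\le1-F(0)+T_j(1-F).$$

If $j$ is falling, then $\Psi_{\rm after}=F'(0)$, and Eq. 7 gives $\Psi_{\rm before}\le G_j^{R_j}F$. Applying Eq. 4 to $F$ and to each $f_z$ gives

$$G_j^{R_j}F+B\le F'(0)+T_jF'.$$

In both cases $B\le\Psi_{\rm after}-\Psi_{\rm before}+T_jc_{ij}$, where

$$c_{ij}(n_i,n_j)=\begin{cases}1-F,& j\text{ rising along }\ell_i,\\ F',& j\text{ falling along }\ell_i.\end{cases}$$

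The changes of $\Psi$ telescope to at most $1$, so

$$S_i\le1+\sum_{j:\ w_j\nparallel w_i}T_jc_{ij}. \tag{10}$$

**Step 3: at a crossing.** Take a pair with $\det(w_i,w_j)>0$. Then $j$ rises along $\ell_i$, and $i$ falls along $\ell_j$. By (iii), each other neuron is silent throughout the convex set $D_i\cap D_j$ or saturated throughout it. Let $U$ be the set of saturated ones, and put

$$P_i=\{k\in U:\det(w_i,w_k)>0\},\qquad P_j=\{k\in U:\det(w_j,w_k)>0\}.$$

The two contributions are

$$c_{ij}=1-G_{P_i}^*G_{U\setminus P_i}V_i,\qquad c_{ji}=G_{P_j}^*G_{U\setminus P_j}V_j .$$

Here $V_i$ sums $\pi_z$ over the $z$ that reach $i$ and have $w_j\cdot z^i<\alpha_j$. Similarly, $V_j$ sums $\pi_z$ over the $z$ that reach $j$ and have $w_i\cdot z^j\ge\alpha_i$. A signal of the second kind reaches both neurons with $t_i(z)<t_j(z)$, so it is also of the first kind. Hence $V_j\le V_i$.

Choose $v\in D_i\cap D_j$. By (iv), the vectors $w_i$, $w_j$ and $w_k$ for $k\in U$ all have positive inner product with $v$. Within an open half-plane, the relation $\det(w,w')>0$ is transitive. Hence $P_j\subseteq P_i$.

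Using $V_j\le V_i$ and then $G\le G^*$, we find

$$c_{ji}\le G_{P_j}^*G_{P_i\setminus P_j}G_{U\setminus P_i}V_i\le G_{P_i}^*G_{U\setminus P_i}V_i=1-c_{ij}.$$

Therefore $T_iT_j(c_{ij}+c_{ji})\le a_ia_j$. Substituting Eq. 10 into Eq. 9 proves the theorem. ∎

When all receptive fields are parallel, Eq. 8 reduces to the bound in Eq. 1. For noiseless binary neurons $a_i=1$, and $Z$ is the number of regions of the line arrangement.

### D. Large populations reach $\log Z$ for any ON-OFF mixture

A *cell type* is a group of neurons with the same receptive field, noise, maximal rate and allowed levels.

**Theorem 2.** Fix any $d$ and finitely many cell types whose receptive fields span $\mathbb R^d$. Under (i)–(iv), as the number of neurons of every type tends to infinity,

$$I^{\max}\ge\log Z(a)-o(1).$$

For $d=2$, Theorem 1 then gives $I^{\max}=\log Z(a)-o(1)$.

*Proof.* We first restate the optimal scalar code of Ref. [2]. Take $m$ neurons of one type with disjoint dynamic ranges, ordered by threshold. Write $L_R=L(\cdot,R)$, and let

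$$\nu=\sum_{x>0}u(x)L(\cdot,x)-\varepsilon\,\delta_0 \tag{11}$$

be the restriction of $q$ to $n\ge1$. The measure

$$Q=\delta_{\vec0}+\sum_{k=1}^mL_R^{\otimes(k-1)}\otimes\nu\otimes\delta_0^{\otimes(m-k)}$$

has mass $1+ma$. Expanding $\nu$ writes $Q$ as a weighted sum of laws $W_z$. The silent state has weight $1-\varepsilon$. The state with neuron $k$ at level $x>0$, lower neurons saturated and higher neurons silent has weight $u(x)-\varepsilon\mathbf 1[x=R,\ k<m]$. These weights are nonnegative by Lemma 1.

The value $Q(\vec n)$ is a product of one factor per neuron. The factor of neuron $k$ is $L_R(n_k)$ if a higher neuron spiked, in which case $k$ is saturated. Otherwise the factor is $q(n_k)$. Which case occurs is independent of $n_k$ given the state, so equality in Eq. 3 gives

$$\mathbb E_z\log(Q/W_z)=0 \tag{12}$$

for every state used. The normalized weights therefore yield $I=\log(1+ma)$. Each position $k$ has probability $O(1/m)$.

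Now let type $k$ have receptive field $w^{(k)}$, weight $a^{(k)}$ and $N_k$ neurons. Choose generic $\theta_k>0$, so that the hyperplanes $w^{(k)}\cdot z=\theta_k$ of any dependent set of types have no common point. Thicken them into slabs that keep this property and avoid the origin. Place the scalar code of type $k$ inside its slab. Assumptions (ii)–(iv) then hold.

Let $J$ be a set of types whose receptive fields form a basis. Their slabs intersect in a parallelepiped that meets no other slab. Inside it, the $d$ scalar codes can be driven independently, and each other type is entirely silent or entirely saturated. Conditional on $J$, this gives information $\log Z_J$, where

$$Z_J=\prod_{k\in J}\big(1+N_ka^{(k)}\big).$$

Draw $J$ with probability proportional to $Z_J$. Call type $k$ *partly active* if there is a spike among its $\lceil\sqrt{N_k}\rceil$ lowest neurons and none among its $\lceil\sqrt{N_k}\rceil$ highest. With probability tending to one, the partly active types are exactly those in $J$. The number of bases is fixed, so Fano's inequality gives $H(J\mid\vec n)\to0$. Hence

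$$I=H(J)+\mathbb E\log Z_J-o(1)=\log\sum_JZ_J-o(1).$$

Every independent set of types extends to a basis, so $\sum_JZ_J\ge Z(a)$. ∎

Since $Z$ is unchanged when any $w_i$ is replaced by $-w_i$, Theorems 1 and 2 give an Equal Coding Theorem for large populations in two dimensions. The invariance is broader than in the scalar case, because the angles between distinct axes drop out as well.

### E. Thresholds tangent to a circle attain the bound at finite population size

**Theorem 3.** Let $d=2$ and assume (i)–(iv). Consider $N\ge2$ neurons that differ only in their receptive fields, which are pairwise nonparallel and lie in an open half-plane. Put $Z=1+Na+\binom N2a^2$. If $(N-1)\varepsilon\le1$, then $I^{\max}=\log Z$. For every $N$,

$$0\le\log Z-I^{\max}\le\frac{(1+N\varepsilon)\log(1+N\varepsilon)}{Z}. \tag{13}$$

At fixed noise, the right side is $O(\log N/N)$. For binary Poisson neurons $\varepsilon\le e^{-R}$, so $I^{\max}=\log Z$ whenever $N\le1+e^R$.

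*Proof.* Normalize the $w_i$ and order them by angle. Use thin dynamic ranges around the lines $w_i\cdot z=1$, with activation functions that pass through the optimal single-neuron levels. No three tangents to a circle are concurrent, so (iii) holds. In $D_i\cap D_j$ with $i<j$, the levels of $i$ and $j$ can be chosen independently. The neurons between them are saturated and all others are silent.

With $\nu$ as in Eq. 11, and with all unlisted neurons silent, put

$$Q=\delta_{\vec0}+\sum_i\nu_i+\sum_{i<j}\nu_i\otimes L_R^{\otimes(j-i-1)}\otimes\nu_j .$$

This measure has mass $Z$. Expanding $\nu$ gives the following weights.

- A state active on $[i,j]$, with $i<j$ and end levels $x,x'>0$, has weight
$$\big(u(x)-\varepsilon\mathbf 1[x=R,\ i>1]\big)\big(u(x')-\varepsilon\mathbf 1[x'=R,\ j<N]\big).$$
- A state with only neuron $i$ active, at level $x$, has weight
$$u(x)\big(1-\varepsilon\mathbf 1[i>1]-\varepsilon\mathbf 1[i<N]\big)+\varepsilon^2\mathbf 1[x=R,\ 1<i<N].$$
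- The silent state has weight $(1-\varepsilon)\big(1-(N-1)\varepsilon\big)$.

By Lemma 1, only the last weight can be negative. The factor of neuron $k$ in $Q(\vec n)$ is $L_R(n_k)$ if there are spikes on both sides of $k$, and $q(n_k)$ otherwise. Equation 12 follows as before. If $(N-1)\varepsilon\le1$, the normalized weights thus give $I=\log Z$.

Otherwise the silent state has weight $-c$ with $0<c\le N\varepsilon$. Omitting it gives the output law $(Q+c\,\delta_{\vec0})/(Z+c)$. Since $Q(\vec0)=1$, Eq. 12 yields

$$I=\log(Z+c)-\frac{(1+c)\log(1+c)}{Z+c}.$$

Together with Theorem 1, this proves both claims. ∎

### F. In any dimension the excess over $\log Z$ is at most one nat per dimension

**Theorem 4.** Assume (i)–(iii) in any dimension $d$, and put $\tau_i=\sum_{n\ge1}\max\{q_i(n),L_i(n,R_i)\}$. Then

$$I\le\log Z(\tau)\le\log Z(a)+d\,\max_i\min\{1,\ \log(1+1/a_i)\}. \tag{14}$$

For binary neurons $\tau_i=1-\kappa_i$, and the first inequality also follows from the noiseless count by revealing which neurons would fail to spike. To include graded neurons, we combine Shtarkov's maximum construction [16] with the additivity of the Euler characteristic on convex sets [17].

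*Proof.* Define three measures on the counts of neuron $i$:

$$m_i^-=\delta_0,\qquad m_i^+=L_i(\cdot,R_i),\qquad m_i^\circ=\max\{q_i,m_i^+\}.$$

Let $\sigma_i(z)$ be $-$, $\circ$ or $+$ according as $z$ lies below, in or above $D_i$. Put $Q(\vec n)=\max_z\prod_im_i^{\sigma_i(z)}(n_i)$, and let $|Q|$ be its mass. Equation 3 gives $\mathbb E_z\log(Q/W_z)\ge0$ for all $z$. Hence

$$I\le\sup_zD\big(W_z\,\big\|\,Q/|Q|\big)\le\log|Q| .$$

Let $B_i^\sigma=\{(n,t):0<t\le m_i^\sigma(n)\}$, with counting measure in $n$ and Lebesgue measure in $t$. Both $B_i^-$ and $B_i^+$ lie in $B_i^\circ$. The mass $|Q|$ is at most the volume of $\bigcup_z\prod_iB_i^{\sigma_i(z)}$. Write $\chi(E)=\mathbf 1[E\ne\emptyset]$ and $E_i(\omega)=\{z:\omega\in B_i^{\sigma_i(z)}\}$. That volume equals

$$\int_{\prod_iB_i^\circ}\chi\Big(\bigcap_iE_i(\omega_i)\Big)\,d\omega . \tag{15}$$

The set $E_i(\omega_i)$ is one of four convex sets:

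| $E_i(\omega_i)$ | Measure of the corresponding $\omega_i$ |
|---|---|
| $\mathbb R^d$ | $\kappa_i$ |
| $H_i^-=\{w_i\cdot z\le\beta_i\}$ | $1-\kappa_i$ |
| $H_i^+=\{w_i\cdot z\ge\alpha_i\}$ | $1-\kappa_i$ |
| $D_i$ | $\tau_i-(1-\kappa_i)$ |

A convex set $E$ that meets both half-spaces also meets $D_i$. Therefore

$$\chi(E\cap H_i^-)+\chi(E\cap H_i^+)=\chi(E)+\chi(E\cap D_i),$$

and so

$$\int\chi\big(E\cap E_i(\omega_i)\big)\,d\omega_i=\chi(E)+\tau_i\,\chi(E\cap D_i).$$

Integrating over one neuron at a time turns Eq. 15 into $\sum_A\chi(\bigcap_{i\in A}D_i)\prod_{i\in A}\tau_i$. By (iii), this equals $Z(\tau)$.

It remains to compare $\tau$ with $a$. Clearly $\tau\le a+1$. For a second bound, apply $\max(1,t)\le e+t\log t-t$ with $t=L_R(n)/q(n)$, multiply by $q(n)$ and sum over $n\ge1$. Equation 3 at $x=R$ then gives

$$\tau\le ea-\kappa\log\kappa-(1-\kappa)\le ea .$$

Since $Z$ has nonnegative coefficients and degree at most $d$, Eq. 14 follows. ∎

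For graded Poisson neurons, $a\sim\sqrt{2R/(\pi e)}$ as $R\to\infty$ [18]. The excess in Eq. 14 is then $O(d/\sqrt{\min_iR_i})$, uniformly in $N$. For binary Poisson neurons, $\log(\tau/a)=R/(e^R-1)$. At high firing rates, Theorems 2 and 4 therefore match in every dimension.

### G. Mixed selectivity is worth one bit in two dimensions

Consider neurons with a common value of $a$. Let $d=2$, and place fixed positive fractions $f_1,\dots,f_K$ of them on $K\ge2$ distinct axes, with any fixed ON-OFF ratio on each axis. Theorems 1 and 2 give

$$I^{\max}=2\log(Na)+\log\frac{1-\sum_kf_k^2}{2}+o(1). \tag{16}$$

Equal fractions are best. Pure selectivity, in which each neuron encodes one of the two variables, has $K=2$ and gives $2\log(Na)-\log4+o(1)$. By Theorems 1 and 3, the optimum over all receptive fields is $2\log(Na)-\log2+o(1)$. Mixing the two variables thus gains exactly one bit as $N\to\infty$. Three axes provide $0.42$ bits of this gain, and four provide $0.58$ bits.

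In $d$ dimensions, the best purely selective population carries $d\log(Na/d)+o(1)$. Theorem 2 with $K$ generic axes, followed by $K\to\infty$, gives at least $d\log(Na)-\log d!-o(1)$. The limiting gain is therefore at least $\log(d^d/d!)$. By Theorem 4, it exceeds this value by at most $d\min\{1,\log(1+1/a)\}$.

## IV. Discussion

The scalar theory [1, 2] summarizes each neuron by one number, $a_i=e^{C_i}-1$. We have shown that the same number governs populations that encode two variables. Each neuron contributes $a_i$ to the sharp bound on $e^I$, and each pair of neurons with different axes contributes $a_ia_j$. The codes that attain or approach the bound use only the discrete firing levels of the optimal single neuron.

This separates two kinds of diversity. In a large optimized population with a two-dimensional input, adding an OFF type to an existing ON type gives no extra information at fixed population size. Adding a new axis does, with the diminishing returns of Eq. 16. Mixed selectivity is usually motivated by its benefits for downstream readout [19]. Here it has a benefit for encoding alone, and that benefit stays bounded however large the population is.

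The upper bounds use only Eq. 3 and $q(0)=1$. They therefore extend to graded neurons with any other noise whose single-neuron optimum uses the zero rate. The constructions extend whenever that optimum also has finitely many levels and satisfies the inequalities of Lemma 1.

Several limitations remain. We have not proved $I\le\log Z(a)$ for $d\ge3$, because Step 3 of Theorem 1 uses the angular order of vectors in a half-plane. For graded neurons we retain the restriction (iii) on overlapping dynamic ranges. Reaching the bound requires a suitable map from stimulus to signal, so a fixed linear front end may fall below it. Finally, spontaneous firing, correlated noise and the metabolic cost of spikes lie outside the model. Any of them could select among the populations that we find to be equally informative.
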